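\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cmll}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LOt}{LO$_\otimes$}
\newcommand{\lollo}{\mathbin{\circ\hspace{-0.7mm}-}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\up}[1]{{\uparrow_{#1}}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rk}{\mathrm{rk}}

\title{The Convergence Rate of the Fixpoint Semantics\\
for Propositional LO, with and without Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
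\maketitle

\begin{abstract}
Bozzano, Delzanno and Martelli proved that the bottom-up evaluation of a
propositional LO program stops with a finite description of all provable
goals. We study how many iterations it takes, both for LO and for the larger
propositional language \LOt{}, whose clause bodies are tensor products of LO
goals (the constant $\mathbf 1$ is excluded). For an \LOt{} program with $d$
atoms and clauses of length at most $n$, we bound the number of iterations by
a tower of $\lfloor d/2\rfloor$ exponentials with $(13dn)^{12d}$ on top. The
best earlier bound, due to Lazi\'c and Schmitz, has one exponential for each
atom. Our height is optimal for odd $d$, and at most one too large for even
$d$. For top-down coverability witnesses in alternating branching vector
addition systems with states, the same proof gives a tower of height
$\lceil d/2\rceil$, which is optimal in every dimension $d$. For LO itself we
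prove the bound $(dn+1)^{2^r-1}$, where $r\le d$ is the rank of the effects of
the clauses. The exponent $2^r-1$ is attained for every $r\ge1$ by programs
with $2r$ atoms.
\end{abstract}

\section{Introduction}

Logic programming languages based on linear logic treat atoms as resources.
In LO \cite{AP91} a clause rewrites a multiset of atoms, and the additive
conjunction $\with$ passes a \emph{copy} of the remaining resources to each of
several subgoals. Richer languages such as LinLog \cite{And92} also offer the
multiplicative conjunction $\otimes$, which \emph{divides} the resources among
the subgoals. Programs in these languages are usually run top-down, by proof
search from a goal.

Bozzano, Delzanno and Martelli \cite{BDM02} gave propositional LO a
\emph{bottom-up} semantics, by means of an operator $S_P$ on finite sets of
multisets. Their main theorem says that the iteration of $S_P$ becomes
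stationary, and that its limit describes exactly the goals provable from the
program $P$. The proof rests on Dickson's Lemma and gives no estimate for the
number $\kappa(P)$ of iterations.

Estimates follow from later work on vector addition systems. Let $d$ be the
number of atoms, and let $n$ bound the length of a single clause. LO programs
correspond to \emph{alternating} systems, for which Schmitz and Sch\"utze
\cite{SS24} obtain a bound $n^{2^{O(d)}}$. Programs with $\otimes$ correspond
to \emph{alternating branching} systems, for which Lazi\'c and Schmitz
\cite{LS15} prove that a tower of exponentials is necessary and sufficient.
However, their upper bound adds an exponential for every counter, whereas
their lower bound needs two counters for every exponential. This leaves the
height of the tower open by a factor of two.

In this paper we strengthen the theorem of \cite{BDM02} beyond both estimates.
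All our results concern propositional programs without the constant
$\mathbf 1$.

We first extend the operator $S_P$ to the language \LOt{}, in which the body
of a clause is a tensor product of LO goals. Writing $\exp_k$ for the $k$-fold
iterate of $x\mapsto 2^x$, we prove in Theorem~\ref{main} that
\[
 \kappa(P)\ \le\ \exp_{\lfloor d/2\rfloor}\bigl((13dn)^{12d}\bigr).
\]
For fixed $d$ the top of the tower is a polynomial in $n$. With such a top, the
height cannot be smaller than $\lfloor (d-1)/2\rfloor$
(Theorem~\ref{lowerten}). Thus the height is exact for odd $d$, while for even
$d$ we leave a gap of one. When control states come for free, as in the model
of \cite{LS15}, no gap remains: the height is $\lceil d/2\rceil$ for every $d$
(Theorem~\ref{abvass}).

The idea is the following. A proof of height $h$ may need $2^h$ resources, and
this is why a direct induction on the number of atoms loses one exponential at
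each step. But so many resources are needed only if the proof splits again and
again into two parts of comparable difficulty. One of the two parts receives at
most half of the resources. If only one atom can be abundant, the loss cannot
be made up before the next split, for otherwise that atom could be pumped at
little expense. It follows that the depth of such splits is governed by the
programs with \emph{two} atoms fewer.

We then return to LO, where $\kappa(P)$ is polynomial in $n$ for fixed $d$. We
determine the degree of the polynomial in terms of the \emph{rank} $r\le d$ of
$P$, the dimension of the space spanned by the effects of its clauses.
Theorem~\ref{rank} shows that
\[
 \kappa(P)\ \le\ (dn+1)^{2^r-1},
\]
and that for all $r\ge1$ and $n\ge48r^2$ some LO program of rank $r$ with $2r$
atoms needs at least $\lfloor n/(16r)\rfloor^{2^r-1}$ iterations.

\paragraph{Plan of the paper.}
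Section~\ref{prelim} fixes notation. Sections~\ref{language} and
\ref{semantics} define \LOt{} and its fixpoint semantics.
Section~\ref{derivations} introduces the cost of a derivation, which we use in
Section~\ref{upper} to prove the main theorem. Section~\ref{lower} contains the
lower bound for \LOt{}, and Section~\ref{lo} contains the two bounds for LO. In
Section~\ref{application} we apply the results to vector addition systems.
Sections~\ref{related} and \ref{conclusions} are devoted to earlier work and to
open questions.

\section{Preliminaries}\label{prelim}

Let $\Sigma$ be a set of $d$ atoms. A \emph{fact} is a finite multiset over
$\Sigma$, which we identify with a vector $\cA\in\mathbb N^\Sigma$. Its
\emph{size} is $|\cA|=\sum_a\cA(a)$. We write $\epsilon$ for the empty fact,
$a^k$ for $k$ copies of $a$, $+$ for multiset union, $\setminus$ for difference
truncated at zero, and $\preccurlyeq$ for inclusion. The least upper bound
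$\bigvee$ of finitely many facts is their componentwise maximum, and is
$\epsilon$ for the empty family. For a set $I$ of facts, $\den I$ denotes its
upward closure with respect to $\preccurlyeq$.

For an operator $T$ on sets we put $T\up0=\emptyset$ and
$T\up{k+1}=T(T\up k)$. Logarithms are to base $2$. Finally, $\exp_0(x)=x$ and
$\exp_{k+1}(x)=2^{\exp_k(x)}$.

\section{The Programming Language \LOt}\label{language}

Goals are those of LO:
\[
 G\ ::=\ a\ \mid\ \top\ \mid\ G\parr G\ \mid\ G\with G \qquad (a\in\Sigma).
\]
An \LOt{} \emph{program} is a finite set of clauses
\[
 H\lollo G_1\otimes\cdots\otimes G_m\qquad(m\ge1),
\]
where the head $H$ is a nonempty $\parr$ of atoms. We write $\widehat H$ for
the multiset of these atoms. An LO program is one in which $m=1$ in every
clause. The \emph{length} of a clause is the number of occurrences of atoms and
of $\top$ in it. Throughout, $n\ge2$ is an upper bound on the lengths of the
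clauses. The number of clauses does not enter our bounds on $\kappa(P)$.

Sequents have the form $P\Rightarrow\Delta$, where the \emph{context} $\Delta$
is a multiset of goals. The proof rules are
\[
 \frac{}{P\Rightarrow\top,\Delta}\ \top_r\qquad
 \frac{P\Rightarrow G,G',\Delta}{P\Rightarrow G\parr G',\Delta}\ \parr_r\qquad
 \frac{P\Rightarrow G,\Delta\quad P\Rightarrow G',\Delta}
      {P\Rightarrow G\with G',\Delta}\ \with_r
\]
\[
 \frac{P\Rightarrow G_1,\cA_1\quad\cdots\quad P\Rightarrow G_m,\cA_m}
      {P\Rightarrow\widehat H+\cA_1+\cdots+\cA_m}\ bc
 \qquad(H\lollo G_1\otimes\cdots\otimes G_m\in P),
\]
where the $\cA_j$ are facts. The rule $bc$ is backchaining in the style of
\cite{And92}. For $m=1$ this is the proof system of \cite{BDM02}. The
\emph{operational semantics} $O(P)$ is the set of facts $\cA$ for which
$P\Rightarrow\cA$ is provable.

The first three rules reduce a context to finitely many facts, which we now
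name.

\begin{definition}[Outcomes]
We put $\Out(a)=\{\{a\}\}$, $\Out(\top)=\emptyset$, and
\begin{align*}
 \Out(G\with G')&=\Out(G)\cup\Out(G'),\\
 \Out(G\parr G')&=\{\cD+\cD'\mid\cD\in\Out(G),\ \cD'\in\Out(G')\}.
\end{align*}
The outcomes of a context are the sums that take one outcome from each of its
goals. In particular, a fact is its own unique outcome.
\end{definition}

\section{An Effective Semantics for \LOt}\label{semantics}

As in \cite{BDM02}, we use a ground operator on arbitrary sets of facts and a
symbolic operator on their generators.

\begin{definition}[Fixpoint Operators]
Let $I$ be a set of facts. Both $T_P(I)$ and $S_P(I)$ consist of facts
$\widehat H+\cA_1+\cdots+\cA_m$ with
$H\lollo G_1\otimes\cdots\otimes G_m\in P$.
\begin{itemize}
\item[-] For $T_P(I)$, we require $\cD+\cA_j\in I$ for all $j$ and all
 $\cD\in\Out(G_j)$.
\item[-] For $S_P(I)$, we require
 $\cA_j=\bigvee_{\cD\in\Out(G_j)}(\cB_{j,\cD}\setminus\cD)$ for all $j$, for
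 some choice of facts $\cB_{j,\cD}\in I$.
\end{itemize}
\end{definition}

Both operators are monotonic. If $I$ is finite, then $S_P(I)$ is finite and
computable.

\begin{proposition}\label{sound}
Let $P$ be an \LOt{} program. Then
\begin{enumerate}
\item[i)] $\den{S_P(I)}=T_P(\den I)$ for every $I$, and hence
 $\den{S_P\up k}=T_P\up k$ for every $k$;
\item[ii)] $P\Rightarrow\Delta$ is provable if and only if
 $\Out(\Delta)\subseteq T_P\up k$ for some $k$. In particular,
 $O(P)=\bigcup_kT_P\up k$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) We have $\cD+\cA\in\den I$ if and only if
$\cB\setminus\cD\preccurlyeq\cA$ for some $\cB\in I$. So the facts $\cA_j$
allowed in $T_P(\den I)$ form the upward closure of those allowed in $S_P(I)$.
A sum of $m\ge1$ upward closures is the upward closure of the sum.

ii) The conclusion of $\top_r$ has no outcomes. The premises of $\parr_r$, and
those of $\with_r$, together have the same outcomes as the conclusion. The
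outcomes of the $j$-th premise of $bc$ are the facts $\cD+\cA_j$ with
$\cD\in\Out(G_j)$. This gives ``only if'' by induction on the proof. For ``if''
we use induction on $k$, and then on the number of connectives in $\Delta$. If
$\Delta$ is not a fact, we apply one of the first three rules. Otherwise
$\Delta\in T_P(T_P\up{k-1})$, and we apply $bc$.
\end{proof}

\begin{definition}[Convergence Time]
$\kappa(P)$ is the least $k$ such that $\den{S_P\up{k+1}}=\den{S_P\up k}$.
\end{definition}

By Proposition~\ref{sound}, $\kappa(P)$ is also the least $k$ with
$T_P\up k=O(P)$. For an LO program, $T_P$ is the ground operator of
\cite{BDM02}, and the symbolic operator defined there satisfies the same
equation i). Hence $\kappa(P)$ is the number of iterations whose finiteness is
asserted in \cite[Section~5]{BDM02}.

\begin{example}
Let $P$ consist of $a\lollo b\otimes b$ and $b\parr c\lollo\top$. The first
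iteration produces $\{b,c\}$. In the second, each of the two goals $b$ asks for
one $c$, and we obtain $\{a,c,c\}$. Later facts are redundant, so
$\kappa(P)=2$. With the body $b\with b$ we would obtain $\{a,c\}$ instead:
demands are added by $\otimes$, and only maximized by $\with$. \hfill$\Box$
\end{example}

\section{Derivations and Their Cost}\label{derivations}

We now forget the syntax of goals and keep only their outcomes. We also allow
control states, which will be used in Sections~\ref{lower} to
\ref{application}.

Given a set $Q$ of $s\ge1$ states, a \emph{configuration} is a pair $c=(q,\cA)$
of a state and a fact. We write $c(a)=\cA(a)$, $|c|=|\cA|$ and
$c+\cB=(q,\cA+\cB)$. We put $c\preccurlyeq c'$ if $c'=c+\cB$ for some $\cB$.

\begin{definition}[Systems]
A \emph{system} $R$ with parameters $d,s,n$ is a finite set of \emph{rules}
$(h;F_1,\ldots,F_m)$ with $1\le m\le n$, where $n\ge2$. Here $h$ is a
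configuration, each \emph{factor} $F_j$ is a possibly empty set of
configurations, and all these configurations have size at most $n$.

A \emph{step} from $c$ consists of a rule and a decomposition
$c=h+\cA_1+\cdots+\cA_m$. We call $\cA_j$ the \emph{share} of the $j$-th
factor, and the configurations $f+\cA_j$ with $f\in F_j$ the \emph{children} of
that factor. A \emph{derivation} of $c$ is a finite tree made of a step from
$c$ and a derivation of each child.
\end{definition}

Note that a child of the $j$-th factor has size at most
$|\cA_j|+n\le|c|+n$.

The \emph{height} of a derivation is the number of nodes on a longest branch.
Let $\kappa(R)$ be the least $k$ such that every derivable configuration has a
derivation of height at most $k$. A program $P$ is a system with one state,
with the rules $(\widehat H;\Out(G_1),\ldots,\Out(G_m))$. The set $T_P\up k$
consists of the facts with a derivation of height at most $k$, so the two
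meanings of $\kappa$ agree.

\begin{definition}[Cost]
The \emph{cost} of a derivation is $1+w_1+\cdots+w_m$, where $w_j$ is the
largest cost of the derivations attached to the children of the $j$-th factor,
and $w_j=0$ if that factor is empty. For derivable $c$, we write $\cost(c)$ for
the least cost of a derivation of $c$.
\end{definition}

A derivation of height $t$ has cost between $t$ and $1+n+\cdots+n^{t-1}$.

For $J\subseteq\Sigma$, let $c|_J$ and $R|_J$ be obtained by erasing all atoms
outside $J$. The next lemma is the usual basis of an induction in the manner of
Rackoff \cite{Rac78}.

\begin{lemma}\label{basic}
Let $c$ be a configuration of $R$, and let $J\subseteq\Sigma$.
\begin{enumerate}
\item[i)] If $c$ is derivable, then so is $c+\cA$, and
 $\cost(c+\cA)\le\cost(c)$.
\item[ii)] If $c$ is derivable, then $c|_J$ is derivable in $R|_J$ with cost at
 most $\cost(c)$.
\item[iii)] If $c|_J$ has a derivation of cost $w$ in $R|_J$, and
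 $c(a)\ge nw$ for all $a\notin J$, then $c$ is derivable and $\cost(c)\le w$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three parts are proved by induction on the derivation. For i), add $\cA$ to
the first share. For ii), erase the atoms outside $J$ from all shares. For
iii), let the first step use the projection of $(h;F_1,\ldots,F_m)$, and write
$w=1+w_1+\cdots+w_m$ as in the definition of cost. For $a\notin J$ we have
$c(a)-h(a)\ge nw_1+\cdots+nw_m$. So the shares extend to a decomposition
$c=h+\cA_1+\cdots+\cA_m$ with $\cA_j(a)\ge nw_j$ for all $j$ and all
$a\notin J$. The inductive hypothesis now applies to every child.
\end{proof}

For $0\le k\le d$, let $W_k$ be the least number $w\ge1$ that bounds
$\cost(c)$ for all derivable configurations $c$ of all systems $R|_J$ with
$|J|\le k$. The sequence $W_k$ is nondecreasing, and its finiteness will follow
by induction. Without atoms there are only $s$ configurations, so height $s$
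suffices. Hence
\begin{equation}\label{wzero}
 W_0\le n^s,\qquad\text{and}\qquad W_0=1\ \text{ if }s=1 .
\end{equation}

A \emph{ray} is a set of configurations of the form
$\{c+a^t\mid t\in\mathbb N\}$. Any two members of a ray are comparable.

\begin{lemma}\label{rays}
Let $|J|=k\ge1$, suppose that $W_{k-1}$ is finite, and put $M=nW_{k-1}$. Let
$E$ be the set of derivable configurations $c$ of $R|_J$ with
$\cost(c)>W_{k-1}$. Then
\begin{enumerate}
\item[i)] $c(a)<M$ for all $c\in E$ and $a\in J$, so that $|E|\le sM^k$;
\item[ii)] $\kappa(R|_J)\le W_{k-1}+sM^k$;
\item[iii)] $E$ is covered by $\rho$ rays, where $\rho=s$ if $k=1$, and
 $\rho=sk(nW_{k-2})^{k-1}$ if $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) If $c$ is derivable and $c(a)\ge M$, then Lemma~\ref{basic} ii) and iii),
applied to $J\setminus\{a\}$, give $\cost(c)\le W_{k-1}$.

ii) The set of configurations with a derivation of height at most $t$ grows
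strictly with $t$ until it contains all derivable ones. For $t=W_{k-1}$ it can
miss only members of $E$.

iii) The case $k=1$ is clear. Let $k\ge2$. If two atoms have multiplicity at
least $nW_{k-2}$ in a derivable $c$, then erasing both of them shows, as in i),
that $\cost(c)\le W_{k-2}$. So in a member of $E$ all atoms except possibly one
have multiplicity below $nW_{k-2}$. A ray containing it is determined by the
state, the exceptional atom, and the other $k-1$ multiplicities.
\end{proof}

Part ii) bounds $W_k$ by an exponential in a power of $W_{k-1}$, which leads to
one exponential per atom. We shall use part iii) to do better.

\section{A Convergence Bound for \LOt}\label{upper}

In the next definition and the three lemmas that follow it, we work in $R|_J$
with the notation of Lemma~\ref{rays}. We sort the derivable configurations
into \emph{levels}. Within one level a derivation may go on for a long time,
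provided that at each step all factors but one fall to a lower level.

\begin{definition}[Levels]
Let $C_0$ be the set of derivable configurations of cost at most $W_{k-1}$. For
$i\ge1$ put $C_{i,0}=C_{i-1}$. The set $C_{i,t+1}$ consists of $C_{i,t}$ and of
all $c$ that have a step in which
\begin{itemize}
\item[-] the children of one factor, the \emph{main} factor, lie in $C_{i,t}$,
 and
\item[-] the children of all other factors lie in $C_{i-1}$.
\end{itemize}
Let $C_i=\bigcup_tC_{i,t}$. The \emph{level} of $c$ is the least $i$ with
$c\in C_i$.
\end{definition}

By Lemma~\ref{basic} i) and induction, all these sets are upward closed and
contain only derivable configurations. A step has finitely many children, so
for $i\ge1$ we have the following closure property.
\begin{itemize}
\item[(C$_i$)] If a step from $c$ has the children of one factor in $C_i$ and
 all its other children in $C_{i-1}$, then $c\in C_i$.
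\end{itemize}
In particular, a configuration with a derivation of height $i$ lies in $C_i$,
so every derivable configuration has a level. Those of positive level form the
finite set $E$. Let $\Lambda$ be the largest level, with $\Lambda=0$ if $E$ is
empty.

\begin{lemma}\label{costlevel}
Every derivable configuration has cost at most $W_{k-1}(1+n|E|)^\Lambda$.
\end{lemma}

\begin{proof}
Let $w\ge1$ bound the costs on $C_{i-1}$. In passing from $C_{i,t}$ to
$C_{i,t+1}$, the bound on the costs grows by at most $1+(n-1)w\le nw$. Only
members of $E$ are added, so $C_i=C_{i,|E|}$. Hence $w(1+n|E|)$ bounds the
costs on $C_i$.
\end{proof}

It remains to bound $\Lambda$. For $c$ of level $i\ge1$, let $t(c)$ be the
least $t$ with $c\in C_{i,t}$. Fix a step, with its main factor, that puts $c$
into $C_{i,t(c)}$, and call it the \emph{chosen} step of $c$. All its children
lie in $C_i$. A child $c'$ of level $i$ can occur only in the main factor, and
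it satisfies $t(c')<t(c)$.

If $i\ge2$, we say that $c$ is \emph{branching} if at least two factors of its
chosen step have a child outside $C_{i-2}$. The following lemma is the central
point of the argument. It says that a branching configuration is met before the
resources have grown by much.

\begin{lemma}\label{pump}
For every $c$ of level $i\ge2$ there is a branching configuration of level $i$
and of size at most $|c|+(\rho-1)n$.
\end{lemma}

\begin{proof}
Assign to each member of $E$ one of the $\rho$ rays that contains it. A
\emph{trail} is a sequence $c=c_0,\ldots,c_u$ of configurations of level $i$,
assigned to pairwise different rays, in which each $c_{v+1}$ is a child in the
chosen step of $c_v$. For a trail we have $u\le\rho-1$, and hence
$|c_u|\le|c|+(\rho-1)n$.

Consider the pairs formed by a trail $c_0,\ldots,c_u$ and a fact $\cA$ such
that
\[
 c_u+\cA\notin C_{i-1}.
\]
The one-element trail and $\epsilon$ form such a pair. There are finitely many
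pairs, because $c_u+\cA$ always belongs to $E$. Choose a pair with $|\cA|$
maximal and, subject to this, with $u$ maximal. We claim that $c_u$ is
branching.

Suppose that it is not. Then its chosen step has a factor $F$ such that the
children of all other factors lie in $C_{i-2}$. Adding $\cA$ to the share of
$F$ gives a step from $c_u+\cA$. By (C$_{i-1}$), some child $c'$ of $F$ in the
chosen step satisfies $c'+\cA\notin C_{i-1}$. Since $C_{i-1}$ is upward closed,
$c'$ has level $i$. There are two cases.
\begin{itemize}
\item[-] The ray of $c'$ differs from those of $c_0,\ldots,c_u$. Then
 $c_0,\ldots,c_u,c'$ and $\cA$ form a pair, against the maximality of $u$.
\item[-] The ray of $c'$ is that of $c_v$ for some $v\le u$. We have
 $t(c')<t(c_u)\le t(c_v)$, and $C_{i,t(c')}$ is upward closed, so
 $c'\preccurlyeq c_v$ is impossible. Hence $c'=c_v+\cB$ with
 $\cB\ne\epsilon$. Then $c_0,\ldots,c_v$ and $\cA+\cB$ form a pair, against the
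 maximality of $|\cA|$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{levels}
$\Lambda\le\lceil\log(kM)\rceil+5n\rho^2$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\ge1$. Put $K=(\rho+1)n$. If level $i\ge1$ is nonempty,
let $\mu_i$ be the least size of a configuration of that level. We show that,
if moreover $i\ge2$, then level $i-1$ is nonempty and
\begin{equation}\label{halve}
 \mu_{i-1}\le\max\{2K,\ (\mu_i+K)/2\}.
\end{equation}
By Lemma~\ref{pump} there is a branching $c$ of level $i$ with
$|c|\le\mu_i+(\rho-1)n$. Take two factors of its chosen step that have a child
outside $C_{i-2}$.

One of the two is not the main factor, so it has a child of level exactly
$i-1$. This child has size at most $|c|+n$. Thus level $i-1$ is nonempty and
$\mu_{i-1}\le\mu_i+K$.

One of the two has a share of size at most $|c|/2$. It has a child of level
$i-1$ or $i$ whose size is at most $|c|/2+n\le(\mu_i+K)/2$. If the level is
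$i-1$, then \eqref{halve} holds. If it is $i$, then $\mu_i\le(\mu_i+K)/2$. So
$\mu_i\le K$ and $\mu_{i-1}\le2K$, and \eqref{halve} holds again.

By \eqref{halve}, the integer $\max\{\mu_i-2K,0\}$ is at least halved whenever
$i$ decreases by one. Since $\mu_\Lambda<kM$, we get $\mu_i\le2K$ for
$1\le i\le\Lambda-\lceil\log(kM)\rceil$. Each of these levels therefore
contains its own member of $E$ of size at most $2K$. A ray has at most $2K+1$
members of such size. Hence
\[
 \Lambda-\lceil\log(kM)\rceil\le\rho(2K+1)\le\rho(4\rho n+1)\le5n\rho^2.
 \qedhere
\]
\end{proof}

In this bound $W_{k-1}$ occurs only under a logarithm, and $\rho$ depends only
on $W_{k-2}$. We now solve the resulting recurrence.

\begin{proposition}\label{systems}
Let $R$ be a system with parameters $d\ge1$, $s$ and $n$. Put
$e=\lfloor d/2\rfloor$ if $s=1$, and $e=\lceil d/2\rceil$ otherwise. Then
$\kappa(R)$, the number $nW_{d-1}$, and the size of every
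$\preccurlyeq$-minimal derivable configuration are at most
$\exp_e\bigl((13dsn)^{12d}\bigr)$.
\end{proposition}

\begin{proof}
Put $N=13dsn$, $V_{-1}=N$, and $V_k=NW_k$ for $0\le k\le d$. This sequence is
nondecreasing. Let $1\le k\le d$, assume that $W_{k-1}$ is finite, and put
$\lambda=\log V_{k-1}\ge1$. For $|J|=k$, Lemma~\ref{rays} gives
\[
 kM\le V_{k-1},\qquad 1+n|E|\le V_{k-1}^{k+1}\le V_{k-1}^{2d},\qquad
 \rho\le V_{k-2}^{d}.
\]
By Lemma~\ref{levels},
$\Lambda\le\lambda+1+5nV_{k-2}^{2d}\le6n\lambda V_{k-2}^{2d}$. By
Lemma~\ref{costlevel},
$\log V_k\le\lambda+2d\lambda\cdot6n\lambda V_{k-2}^{2d}
\le13dn\lambda^2V_{k-2}^{2d}$. Thus $W_k$ is finite and
\begin{equation}\label{rec}
 \log V_k\ \le\ (\log V_{k-1})^2\;V_{k-2}^{3d}.
\end{equation}

Define $U_0=N$ and $U_{j+1}=2^{U_j^{11d}}$. As $U_j\ge16$, we have
$(\log U_j)^2\le U_j$. Suppose that $k\ge0$ and $V_k\le U_j$. As long as the
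indices do not exceed $d$, two applications of \eqref{rec} give
\[
 \log V_{k+1}\le U_j^{3d+1},\qquad
 \log V_{k+2}\le U_j^{6d+2}\,U_j^{3d}\le U_j^{11d}.
\]
So both $V_{k+1}$ and $V_{k+2}$ are at most $U_{j+1}$.

If $s=1$, then $V_0=U_0$ by \eqref{wzero}, and therefore
$V_k\le U_{\lceil k/2\rceil}$. In general, \eqref{wzero} gives
$\log V_0\le\log N+s\log n\le N$. Then \eqref{rec} gives
$\log V_1\le N^{3d+2}$, so $V_1\le U_1$ and $V_k\le U_{\lfloor k/2\rfloor+1}$.
In both cases $V_{d-1}\le U_e$. Since $12d\le U_j$, we have
$U_{j+1}^{12d}\le2^{U_j^{12d}}$, whence
\[
 V_{d-1}^{d}\le U_e^{12d}\le\exp_e(N^{12d}).
\]
By Lemma~\ref{rays} ii), $\kappa(R)\le W_{d-1}+s(nW_{d-1})^d\le V_{d-1}^d$.
Finally, if $c$ is derivable and $c(a)>nW_{d-1}$, then $c$ stays derivable when
one copy of $a$ is removed, by Lemma~\ref{basic} ii) and iii) with
$J=\Sigma\setminus\{a\}$. So a minimal derivable configuration has size at most
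$dnW_{d-1}\le V_{d-1}$.
\end{proof}

Propositions~\ref{sound} and \ref{systems}, with $s=1$, yield our main theorem.

\begin{theorem}[Soundness, Completeness and Convergence]\label{main}
Let $P$ be an \LOt{} program over $d\ge1$ atoms with clauses of length at most
$n$. Then $O(P)=\den{S_P\up{\kappa(P)}}$, and
\[
 \kappa(P)\le\exp_{\lfloor d/2\rfloor}\bigl((13dn)^{12d}\bigr).
\]
The same bound holds for the size of every minimal fact of $O(P)$.
\end{theorem}

Intermediate iterates may contain facts that are much larger than the minimal
facts of the limit. Truncation avoids them, and turns the theorem into a bound
on running time.

\begin{corollary}
For fixed $d$, the minimal facts of $O(P)$ can be computed from an \LOt{}
program $P$ over $d$ atoms in time $\exp_{\lfloor d/2\rfloor}(p(|P|))$, where
$p$ is a polynomial and $|P|$ is the total length of $P$.
\end{corollary}

\begin{proof}
Let $\beta\ge nW_{d-1}$ be the bound of Theorem~\ref{main}. For a fact $c$, let
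$c^\flat$ be obtained by lowering all multiplicities above $\beta$ to $\beta$.
If $c$ is derivable, then so is $c^\flat$, and $\cost(c^\flat)\le\cost(c)$.
Indeed, let $c^\flat\ne c$ and $J=\{a\mid c(a)\le\beta\}$. Then $c|_J$ has cost
at most $\min\{\cost(c),W_{d-1}\}$, and Lemma~\ref{basic} iii) applies to
$c^\flat$.

Let $X$ be the least subset of the box $\{0,\ldots,\beta\}^\Sigma$ that
contains a point $c$ of the box whenever some step from $c$ has all its
truncated children in $X$. The members of $X$ are derivable. By induction on
the cost, $X$ contains all derivable facts of the box, and these include all
minimal facts of $O(P)$. We compute $X$ in at most $(\beta+1)^d$ rounds. In a
round we list, for each factor of each clause, the admissible shares in the
box, and we add these sets one after the other within the box. For fixed $d$
the outcomes of all goals of $P$ are computable in polynomial time. The total
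time is therefore polynomial in $\beta$ and $|P|$.
\end{proof}

\section{A Lower Bound for \LOt}\label{lower}

We describe our examples as systems with states. A configuration $(q,\cA)$ is
written $q\,\cA$. A rule is written $h\to F_1\otimes\cdots\otimes F_m$, where
the members of a factor are joined by $\with$ and the empty factor is $\top$.

States can be removed at the price of two atoms, by a standard encoding (compare
\cite{HP79}). Number the states $0,\ldots,s-1$, with $s\ge2$, and take new
atoms $b,\bar b$. The \emph{code} of $(q,\cA)$ is the fact
$b^q+\bar b^{\,s-1-q}+\cA$. The program $P_R$ is obtained from $R$ by replacing
each configuration in each rule by the $\parr$ of the atoms of its code.

\begin{lemma}\label{code}
$\kappa(P_R)\ge\kappa(R)$.
\end{lemma}

\begin{proof}
Every code contains exactly $s-1$ of the new atoms. So if the code of $h$ is
included in the code of $c$, then $h$ and $c$ have the same state, and no new
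atom is left for the shares. The steps from the code of $c$ are therefore
exactly the codes of the steps from $c$. The same follows for derivations.
\end{proof}

The following system is a variant of the construction in
\cite[Section~6]{LS15}. We verify it here because we need the exact number of
atoms. Let $k\ge1$ and $\ell\ge0$. The system $R_{k,\ell}$ has the $2k-1$ atoms
$z_1,\ldots,z_k,y_1,\ldots,y_{k-1}$. Its $\ell+2k$ states are $q$,
$p_0,\ldots,p_\ell$, and $u_i,v_i$ for $2\le i\le k$. We write $u_1$ for
$p_\ell$. The rules, for $1\le j\le\ell$ and $1\le i<k$, are
\[
\begin{array}{ll@{\qquad\quad}ll}
1.& p_0\,z_1\to\top & 6.& v_{i+1}\to(u_{i+1}\,z_i)\otimes(u_{i+1}\,z_i)\\
2.& p_j\to p_{j-1}\otimes p_{j-1} & 7.& u_{i+1}\,y_i\to u_{i+1}\,z_i\\
3.& u_{i+1}\,z_{i+1}\to u_i & 8.& q\to q\,z_k\\
4.& u_{i+1}\to v_{i+1} & 9.& q\to u_k\\
5.& v_{i+1}\,z_i\to v_{i+1}\,y_i^2 & &
\end{array}
\]

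\begin{lemma}\label{tower}
$\kappa(R_{k,\ell})\ge\exp_k(\ell)$.
\end{lemma}

\begin{proof}
We prove the following claim by induction on $i$: if $\cA$ contains no atom of
index less than $i$, then $(u_i,\cA)$ is derivable if and only if
$\cA(z_i)\ge\exp_i(\ell)$. For $i=1$, rules 1 and 2 show that $(p_j,\cA)$ is
derivable if and only if $\cA(z_1)\ge2^j$.

Assume the claim for $i<k$, and put $e=\exp_i(\ell)$. Let $\cA$ contain no atom
of index less than $i$. Rules 3--7 preserve this property. Write $z=\cA(z_i)$,
$y=\cA(y_i)$ and $Z=\cA(z_{i+1})$. We show by induction on derivations that
\[
 (u_{i+1},\cA)\text{ derivable}\ \Longrightarrow\ Z\ge2^{e-z-y},\qquad
 (v_{i+1},\cA)\text{ derivable}\ \Longrightarrow\ Z\ge2^{e-z-y/2}.
\]
\begin{itemize}
\item[-] Rule 3 requires $Z\ge1$ and, by the claim for $i$, also $z\ge e$.
\item[-] For rule 4, the second inequality implies the first.
\item[-] Rule 5 preserves $Z$ and $z+y/2$. Rule 7 preserves $Z$ and $z+y$.
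\item[-] For rule 6, let the two shares contain $w_1$ and $w_2$ atoms of index
 $i$, so that $w_1+w_2=z+y$. By convexity,
 \[
  Z\ge2^{e-1-w_1}+2^{e-1-w_2}\ge2^{e-(z+y)/2}\ge2^{e-z-y/2}.
 \]
\end{itemize}
For $z=y=0$ we obtain the ``only if'' part of the claim for $i+1$.

Conversely, we show that $u_{i+1}\,z_i^w\,z_{i+1}^{2^{e-w}}$ is derivable for
$w=e,e-1,\ldots,0$. For $w=e$ use rule 3. For $w<e$ use rule 4, then rule 5
$w$ times, then rule 6 with equal shares, and then rule 7 $w$ times in each
child. This leads to the configuration for $w+1$. The case $w=0$ and
Lemma~\ref{basic} i) complete the proof of the claim.

By the claim for $i=k$, the configuration $(q,\epsilon)$ is derivable, and each
of its derivations begins with at least $\exp_k(\ell)$ applications of rule 8.
\end{proof}

\begin{theorem}[Lower Bound]\label{lowerten}
For all $d\ge3$ and $n\ge3d$ there is an \LOt{} program $P$ over $d$ atoms,
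without $\with$ and with clauses of length at most $n$, such that
\[
 \kappa(P)\ge\exp_{\lfloor(d-1)/2\rfloor}\bigl(\lfloor n/3\rfloor-d\bigr).
\]
\end{theorem}

\begin{proof}
Take $P_R$ for $R=R_{k,\ell}$, where $k=\lfloor(d-1)/2\rfloor$ and
$\ell=\lfloor n/3\rfloor-d$. It uses $2k+1\le d$ atoms. A rule mentions at most
three states and at most three further symbols, so every clause has length at
most $3s=3(\ell+2k)\le n$. Now apply Lemmas~\ref{code} and \ref{tower}.
\end{proof}

\section{The Exact Exponent for LO}\label{lo}

In an LO program every rule has a single factor, so cost and height coincide.
Moreover, a child differs from its parent by one of finitely many vectors.

\begin{definition}[Rank]
The \emph{effects} of an LO program $P$ are the vectors
$\cD-\widehat H\in\mathbb Z^\Sigma$ with $H\lollo G\in P$ and $\cD\in\Out(G)$.
The \emph{rank} of $P$ is the dimension of their rational span $\mathcal V$.
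\end{definition}

Each atom $a$ defines the linear form $v\mapsto v(a)$ on $\mathcal V$. For
$J\subseteq\Sigma$, let $\rk(J)$ be the dimension of the span of the forms of
the atoms in $J$. Thus $\rk(\Sigma)$ is the rank of $P$. Put
$L_k=(dn+1)^{2^k-1}$. The next proof combines the thin vectors of \cite{KMSSW23}
with an induction on the rank, as is done for systems without alternation in
\cite{CGOSZ26}.

\begin{lemma}\label{rankupper}
If $\rk(J)=k$, then every derivable fact of $P|_J$ has cost at most $L_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. In a derivation of least cost $w>1$, some child of the
root has least cost exactly $w-1$. So a fact of cost $w$ gives rise to facts
$\cA_w,\ldots,\cA_1$ with $\cost(\cA_i)=i$, whose differences lie in the
projection of $\mathcal V$ to $J$. These facts are pairwise different. If
$k=0$, the projection is zero, and hence $w=1=L_0$.

Let $k\ge1$, and let $\cA=\cA_i$ with $i>L_{k-1}$. For $1\le j\le k$ put
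\[
 J_j=\{a\in J\mid\cA(a)<nL_{j-1}\}.
\]
Then $\rk(J_j)\ge j$. Otherwise $\cA|_{J_j}$ would have cost at most $L_{j-1}$
by the inductive hypothesis, and Lemma~\ref{basic} iii) would give
$\cost(\cA)\le L_{j-1}\le L_{k-1}$. We can therefore choose, one after the
other, atoms $a_j\in J_j$ whose forms are linearly independent. Call the list
of pairs $(a_j,\cA(a_j))$, $1\le j\le k$, the \emph{signature} of $\cA$.

The $k$ chosen forms span the forms of all atoms in $J$. Hence a vector of
$\mathcal V$ that vanishes at $a_1,\ldots,a_k$ vanishes on $J$, and different
$\cA_i$ have different signatures. The number of signatures is at most
\[
 \prod_{j=1}^kdnL_{j-1}=(dn)^k(dn+1)^{2^k-1-k}.
\]
Since $k\le2^{k-1}$, we have $L_{k-1}\le(dn+1)^{2^k-1-k}$. Altogether,
\[
 w\le\bigl(1+(dn)^k\bigr)(dn+1)^{2^k-1-k}\le L_k. \qedhere
\]
\end{proof}

To attain the exponent we build a mixed-radix counter. As in \cite{Lip76}, each
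digit is stored together with its complement, and is tested by counting with
the smaller digits. As in \cite{LMSS92,CS14}, the tests run in side branches.

Fix $r,\ell\ge1$ and put $e_j=\ell^{2^j}$, so that
$e_i=\ell^2\prod_{1\le j<i}e_j$. The system $R'_{r,\ell}$ has atoms $x_j$ and
$\bar x_j$ for $1\le j<r$, and the bar exchanges the two atoms of a pair. There
is one \emph{procedure} $z$ of depth $i$ for each atom
$z\in\{x_i,\bar x_i\}$, and one further procedure $*$ of depth $r$. A procedure
$z$ of depth $i$ has its own states $p_0,\ldots,p_{\ell-1}$, $u_1,\ldots,u_i$,
and $v_j,w_j$ for $1\le j<i$. We write $p_\ell$ for $u_1$, and
$\langle z\rangle$ for the state $p_0$ of procedure $z$. The rules of procedure
$z$, for $0\le t<\ell$ and $1\le j<i$, are
\[
\begin{array}{ll@{\qquad\quad}ll}
1.& p_t\,z^\ell\to p_{t+1}\,\bar z^{\,\ell} & 5.& w_j\,x_j\to w_j\,\bar x_j\\
2.& u_j\,\bar x_j\to v_j\,x_j & 6.& w_j\to u_{j+1}\with\langle\bar x_j\rangle\\
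3.& v_j\to p_0 & 7.& u_i\to\top\\
4.& v_j\to w_j\with\langle x_j\rangle & &
\end{array}
\]
In procedure $*$, rule 1 is simply $p_t\to p_{t+1}$.

Call a fact $\cA$ \emph{balanced} if $\cA(x_j)+\cA(\bar x_j)=e_j$ for all $j$.
Call it \emph{$i$-clear} if, in addition, $\cA(x_j)=0$ for all $j<i$. All rules
preserve balance.

\begin{lemma}\label{counter}
Let $z$ be a procedure of depth $i$, and let $\cA$ be $i$-clear. Then
$(\langle z\rangle,\cA)$ is derivable if and only if $z=*$ or $\cA(z)=e_i$.
Each of its derivations has height at least $\ell^{2^i-1}$.
\end{lemma}

\begin{proof}
We use induction on $i$. In a given derivation, follow the branch that stays in
procedure $z$. We first check that the current fact is $j$-clear whenever this
branch is in $u_j$, $v_j$ or $w_j$. For $u_1$ this is balance, and rules 2, 4
and 5 preserve the property. When rule 6 is applied to a $j$-clear fact, the
inductive hypothesis for its side child shows that there are $e_j$ copies of
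$\bar x_j$. So there is no $x_j$, and the fact is $(j+1)$-clear.

In the same way, rule 4 is applied only when there are $e_j$ copies of $x_j$.
Hence each stay in $w_j$ removes exactly $e_j$ copies of $x_j$, and it is
followed by one visit to $u_{j+1}$. Let $\nu_j$ be the number of visits to
$u_j$. For $j<i$, each visit to $u_j$ adds one $x_j$. The branch ends at its
only visit to $u_i$, and its first and last facts are both $i$-clear. Therefore
$\nu_i=1$ and $\nu_j=e_j\nu_{j+1}$ for $j<i$. So rule 1 is applied
\[
 \ell\nu_1=\ell\prod_{1\le j<i}e_j=\ell^{2^i-1}
\]
times, which gives the bound on the height. If $z\ne*$, these applications
consume $e_i$ copies of $z$, and no rule on the branch produces $z$. By
balance, $\cA(z)=e_i$.

Conversely, suppose that $z=*$ or $\cA(z)=e_i$. In $v_j$ use rule 4 if there
are $e_j$ copies of $x_j$, and rule 3 otherwise. In $w_j$ use rule 5 as long as
possible, and then rule 6. The multiplicities of $x_1,\ldots,x_{i-1}$ at the
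visits to $p_0$ run once through all values of a counter with radices
$e_1,\ldots,e_{i-1}$, after which $u_i$ is reached. The supply of $z$ suffices
for this. All side children are derivable by the inductive hypothesis.
\end{proof}

\begin{theorem}[Convergence for LO]\label{rank}
\leavevmode
\begin{enumerate}
\item[i)] Every LO program $P$ of rank $r$, over $d$ atoms and with clauses of
 length at most $n$, satisfies $\kappa(P)\le(dn+1)^{2^r-1}$.
\item[ii)] For all $r\ge1$ and $n\ge48r^2$ there is an LO program $P$ of rank
 $r$, over $2r$ atoms and with clauses of length at most $n$, such that
 $\kappa(P)\ge\lfloor n/(16r)\rfloor^{2^r-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i) is Lemma~\ref{rankupper} for $J=\Sigma$.

For ii), let $\ell=\lfloor n/(16r)\rfloor\ge3r$, $R=R'_{r,\ell}$ and $P=P_R$.
This is an LO program over $2r$ atoms. Lemma~\ref{counter} for procedure $*$,
together with Lemma~\ref{code}, gives $\kappa(P)\ge\ell^{2^r-1}$. The number of
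states satisfies $\ell<s\le(2r-1)(\ell+3r)\le4r\ell$. Hence every clause has
length at most $\max\{3s,2s+2\ell\}\le4s\le n$.

All effects lie in the span of the $r$ independent vectors $b-\bar b$ and
$x_j-\bar x_j$. Rules 1 and 5 of procedure $*$ provide a nonzero multiple of
each of them. So the rank is exactly $r$.
\end{proof}

Thus, for fixed $r\ge1$ and $d\ge2r$, the worst-case number of iterations of
the operator of \cite{BDM02} is $\Theta(n^{2^r-1})$.

\section{An Application: Relation with Branching VASS}\label{application}

An \emph{alternating branching vector addition system with states} (ABVASS) of
dimension $d$ has configurations in $Q\times\mathbb N^d$ and three kinds of
rules \cite{LS15}. A \emph{unary} rule changes the state and adds a vector
$u\in\mathbb Z^d$. A \emph{fork} passes the current vector to two successors. A
\emph{split} divides it between two successors. A \emph{top-down coverability
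witness} for a configuration is a finite tree that starts there, follows these
rules, and has all its leaves in designated states. Systems without forks are
called BVASS.

In our notation a unary rule is $q\,u^-\to q'\,u^+$, where $u^-$ and $u^+$ are
the negative and positive parts of $u$. A fork is $q\to q_1\with q_2$, a split
is $q\to q_1\otimes q_2$, and a designated state has the rule $q\to\top$.
Witnesses are then exactly derivations.

\begin{theorem}\label{abvass}
Let $d\ge1$.
\begin{enumerate}
\item[i)] Consider an ABVASS of dimension $d$ with $s$ states, whose update
 vectors have $1$-norm at most $n$, where $n\ge2$. Every configuration that has
 a top-down coverability witness has one of height at most
 $\exp_{\lceil d/2\rceil}\bigl((13dsn)^{12d}\bigr)$.
\item[ii)] For every $\ell\ge0$ there is a BVASS of dimension $d$, with
 $O(\ell+d)$ states and updates of $1$-norm at most $3$, in which some
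 configuration $(q,\mathbf 0)$ has a witness, but none of height less than
 $\exp_{\lceil d/2\rceil}(\ell)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i) follows from Proposition~\ref{systems}. For ii), take $R_{k,\ell}$ with
$k=\lceil d/2\rceil$, which uses $2k-1\le d$ atoms. Replace rule 1 by a unary
rule into a new designated state. Replace each instance of rule 6 by a split
into two copies of a new state, followed by a unary rule that adds $z_i$. The
other rules already have the required form. These changes preserve derivability
and do not shorten derivations, so the proof of Lemma~\ref{tower} applies.
\end{proof}

\section{Related Works}\label{related}

The operator $S_P$, its correctness and its termination for LO are due to
Bozzano, Delzanno and Martelli \cite{BDM02}. Section~\ref{semantics} is a
routine extension of their construction. Decidability in the presence of
$\otimes$ is not new either, since Kopylov \cite{Kop95} proved it for all of
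propositional affine logic.

The closest work is that of Lazi\'c and Schmitz \cite{LS15}. They show that
affine provability and top-down coverability in ABVASS are
\textsc{Tower}-complete. Their upper bound is an induction on the dimension
that corresponds to our Lemma~\ref{rays} ii) and costs one exponential per
counter. In \cite{LS21} they analyse backward algorithms through chains of
ideals. The doubling and splitting device of Section~\ref{lower} is theirs.
What is new here is the upper bound of Section~\ref{upper}, which shows that
their use of two counters per exponential is unavoidable.

Two ingredients of that section have well-known ancestors. The sets $C_i$ are
modelled on Newton iteration and on the classification of derivation trees by
their Strahler number \cite{EKL10}. The repetition of a segment that ends above
its starting point, which underlies Lemma~\ref{pump}, goes back to Karp and
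Miller \cite{KM69}. Branching systems with a single counter and no forks were
studied in \cite{GHLT16}, where reachability is shown to be decidable in
polynomial time for unary updates.

Without $\otimes$, provability in LO corresponds to state reachability in
alternating systems, which is \textsc{2-ExpTime}-complete \cite{CS14}. Bozzelli
and Ganty \cite{BG11} transferred Rackoff's bound \cite{Rac78} to the backward
algorithm. K\"unnemann et al.\ \cite{KMSSW23} improved that bound to
$n^{2^{O(d)}}$ by means of thin vectors, and Schmitz and Sch\"utze \cite{SS24}
extended the improvement to backward algorithms, including the alternating
case. Czerwi\'nski et al.\ \cite{CGOSZ26} replaced the dimension by the
geometric dimension $g$, an analogue of our rank, and obtained $n^{2^{O(g)}}$
for systems without alternation. Section~\ref{lo} uses these ideas. Its
contribution is a bound by the rank in the presence of $\with$, with an
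exponent that is matched exactly.

\section{Conclusions and Future Work}\label{conclusions}

We have extended the fixpoint theorem of \cite{BDM02} to propositional programs
with tensor, and shown that the iteration costs one exponential for every two
atoms. For LO we have found the exact degree of the convergence time as a
function of the rank. Two questions remain open.

\smallskip\noindent
\emph{Even numbers of atoms.} For even $d$, the towers in Theorems~\ref{main}
and \ref{lowerten} differ in height by one. The lower bound spends two atoms on
the encoding of states. By \eqref{rec}, the gap would close for all even
$d\ge4$ if $W_3$ were only singly exponential in $n$ for systems with one
state. We have not been able to prove this.

\smallskip\noindent
\emph{Rank and number of atoms.} Theorem~\ref{rank} gives the exponent $2^d-1$
for LO programs over $d$ atoms. Our examples have rank $d/2$, so they do not
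show that this exponent is optimal as a function of $d$. We do not determine
the exact exponent in that parameter.

\end{document}
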